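# Second Order Equivalence of Bilinear Parameterizations for Unimodal Weighted Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted nuclear norm with non-decreasing weights is the minimum of a quadratic penalty over all factorizations $X=BC^T$. This result of Iglesias, Olsson and Valtonen Örnhag, a case of their theorem on quasi-concave penalties, opens the problem to second order methods. It only concerns global minimizers, which such methods need not find, and it fails for every other ordering of the weights.

We strengthen it in both respects. For arbitrary smooth penalties and data terms we determine the form of the factors at every point with zero gradient and positive semidefinite Hessian. We then construct an exact bilinear formulation with a quadratic penalty for all unimodal weights, that is, weights that first rise and then fall. Each of its second order points gives a proximal gradient fixed point of the original problem, with the best possible step length. When the last two weights are the largest, no smooth formulation with this property exists unless the weights are unimodal.

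## 1 Introduction

Many low rank estimation tasks lead to the minimization of
$$\Phi(X)=R_a(X)+\ell(X),\qquad R_a(X)=\sum_i a_i\sigma_i(X),\tag{1}$$
over $X\in\mathbb R^{m\times n}$, $m\ge n$. Here $\sigma_1\ge\sigma_2\ge\dots$ are the singular values, the weights $a_i$ are non-negative and $\ell$ is a $C^2$ data term, typically $\|\mathcal AX-b\|^2$. Since $R_a$ is not smooth, it is attractive to minimize instead
$$F(B,C)=f(\gamma(B,C))+\ell(BC^T),\qquad \gamma_i(B,C)=\frac{\|B_i\|^2+\|C_i\|^2}{2},\tag{2}$$
where $B_i$ and $C_i$, $i=1,\dots,p$, are the columns of the factors.

Iglesias *et al.* [7] proved that if $f$ is quasi-concave, lower semi-continuous and non-decreasing, then the minimum of $f(\gamma)$ over the factorizations of a fixed $X$ is attained at $\gamma=\Pi\sigma(X)$ for a permutation $\Pi$. For linear $f$ they deduced that
$$a^T\gamma(B,C)\ge R_a(BC^T)\qquad\text{if }0\le a_1\le\dots\le a_p,\tag{3}$$
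with equality for the *SVD factors* $B=U\sqrt\Sigma$, $C=V\sqrt\Sigma$ of $X=U\Sigma V^T$. A weight vector of length $p<n$ is here completed with entries $+\infty$, where $0\cdot\infty=0$, which expresses the constraint $\operatorname{rank}X\le p$. Singular values and singular vectors with index above $n$ are zero.

Two questions remain. The first is what happens for other weights. Columns can be permuted freely, so (2) always sorts the weights, and it cannot represent a penalty as simple as $\sigma_2(X)$ when $n\ge3$. The second is what the equivalence means for an algorithm. A second order method can at best be expected to reach a *second order point*, where the gradient is zero and the Hessian is positive semidefinite. The theorem of [7] says nothing about such points.

To describe our answer, let $X$ be the matrix represented by a second order point. Throughout the paper $G=-\nabla\ell(X)$, and $L>0$ is any number such that $\nabla^2\ell(X)[H,H]\le L\|H\|_F^2$ for all $H$ of rank at most two. We will prove the inequality
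$$R_a(Y)\ \ge\ R_a(X)+\langle G,Y-X\rangle-\frac L2\|Y-X\|_F^2\qquad\text{for all }Y.\tag{4}$$
It says that $X$ minimizes $R_a(Y)+\frac L2\|Y-X-G/L\|_F^2$ globally, so $X$ is a fixed point of the proximal gradient method for (1) with step $1/L$. In particular $X$ is *stationary*, meaning that $\Phi(Y)\ge\Phi(X)-o(\|Y-X\|_F)$. If $\ell$ is a positive multiple of a squared distance $\|X-X_1\|_F^2$, then (4) makes $X$ a global minimizer of $\Phi$.

### 1.1 Related Work and Contributions

For equal weights (3) is the classical factorization of the nuclear norm [13]. Separable concave penalties were treated in [17], and further non-separable ones, after [7], in [16]. Li *et al.* [10] also derive (3) and stress that the automatic sorting of the weights limits the model.

Second order points are well understood when all weights are equal. For $a=0$, Ha *et al.* [6] showed that they give fixed points of projected gradient descent. This is the model for (4). For the nuclear norm, Ouyang *et al.* [12] and McRae and Zhang [11] give sharp conditions for global optimality. The simultaneous SVD of $X$ and $G$ that we use is also central in [12], where the authors point out that their analysis depends on the weights being equal. For strictly increasing positive weights, Bao *et al.* [1] showed that local minima are global for the data term of a linear autoencoder. Levin *et al.* [9] study parameterizations that map second order points to stationary points. We borrow this notion from them, and also the idea of testing it with quadratic data terms.

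Our construction uses the description of Ky Fan norm balls by exterior powers, due to Sanyal *et al.* [14] (see also [8]). We combine it with a Burer-Monteiro factorization [4,5] and a dimension count in the spirit of [3]. These known tools suffice in the convex case of non-increasing weights. The difficulty lies in weights that are not monotone, and to our knowledge no exact bilinear formulation was known for them.

Our contributions are the following.

- **Every second order point, for every smooth $f$** (Theorem 1). Without quasi-concavity or monotonicity, each second order point of (2) gives equality in (3) and satisfies (4), with $a$ the sorted gradient of $f$. The conclusion $\gamma=\Pi\sigma$ of [7] holds at each such point where the partial derivatives of $f$ are positive and distinct. For linear $f$ the local minimizers of (1) and (2) correspond, provided that the weights are positive or $\ell$ is convex (Corollary 1).
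- **Every unimodal weight vector** (Theorem 2). This is our main result. We represent $R_a$ exactly by a bilinear map and a weighted sum of squares, and prove (4) at all second order points, for every $C^2$ data term. Single singular values and sums of consecutive singular values are included.
- **Necessity** (Theorem 3 and Corollary 2). Among weight vectors whose last two entries are the largest, unimodality is necessary, even if arbitrary $C^2$ parameterizations of any size are allowed.

We write $\|X\|_{(k)}=\sigma_1(X)+\dots+\sigma_k(X)$ for the Ky Fan norms. We use two standard facts [2]: von Neumann's inequality $\langle X,Y\rangle\le\sigma(X)^T\sigma(Y)$, and Weyl's inequality $\sigma_{i+k}(X)\le\sigma_i(X-Y)$ for $\operatorname{rank}Y\le k$.

## 2 Second Order Points of Bilinear Penalties

In this section we relate the singular values of $X$ to those of $G$. To cover both of our applications we allow an additional variable $W$ and study
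$$F(B,C,W)=f(\gamma(B,C))+\rho(W)+\ell(X),\qquad X=BC^T+Z(W).\tag{5}$$
Here $f$ is $C^2$, and $W$ belongs to a Euclidean space with a smooth linear action of $O(m)\times O(n)$. The maps $\rho$ and $Z$ are smooth. The action of $(U,V)$ preserves $\rho$ and replaces $Z$ by $UZV^T$. Without $W$ this is (2).

Fix a second order point. Along any smooth curve through it, the coefficient of $t^2$ in $F$ is non-negative. Let $a_i=\partial_if(\gamma)$ and $I_\alpha=\{i\le p:a_i=\alpha\}$. Differentiation with respect to the columns gives
$$GC_i=a_iB_i,\qquad G^TB_i=a_iC_i,\qquad\text{so}\qquad\langle G,B_iC_i^T\rangle=a_i\gamma_i.\tag{6}$$

All $a_i$ are non-negative. Indeed, if $a_i<0$ then (6) gives $\|B_i\|=\|C_i\|$. When $\gamma_i>0$ the curve $((1+t)B_i,(1-t)C_i)$ has the coefficient $2a_i\gamma_i<0$. When $\gamma_i=0$ the curve $B_i=tu$, with $\|u\|=1$, has the coefficient $a_i/2<0$.

It is convenient to work with symmetric matrices. Put
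$$\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\quad J=\begin{pmatrix}I_m&0\\0&-I_n\end{pmatrix},\quad w_i=\frac1{\sqrt2}\begin{pmatrix}B_i\\C_i\end{pmatrix},\quad T(M)=M-JMJ.$$
Then $\gamma_i=\|w_i\|^2$, $\langle\hat X,\hat Y\rangle=2\langle X,Y\rangle$ and
$$\hat X=\sum_{i=1}^pT(w_iw_i^T)+\hat Z.\tag{7}$$
Let $E_\alpha=\ker(\hat G-\alpha I)$. We have $JE_\alpha=E_{-\alpha}$, and (6) says that $w_i\in E_{a_i}$.

Rotating all variables by $(U,V)$ preserves both penalties and replaces $X$ by $UXV^T$. Since the gradient vanishes, $GX^T$ and $G^TX$ are symmetric. Hence $\hat X$ commutes with $\hat G$ and maps each $E_\alpha$ into itself.

### 2.1 Exchange Directions and Optimality

The next lemma shows that small weights must be attached to large singular values. Its proof changes $\gamma$ only to second order, which is why the curvature of $f$ plays no role.

**Lemma 1.** *Let $0\le\alpha<\beta$, and let $e\in E_\beta$ be a unit vector with $\hat Xe=xe$. Then the restriction of $\hat X$ to $E_\alpha$ has at least $|I_\alpha|$ eigenvalues, counted with multiplicity, that are at least $x+(\beta-\alpha)/L$.*

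*Proof.* Put $\delta=(\beta-\alpha)/L$ and $\tau=x+\delta$, and suppose that there are fewer. Let $E\subseteq E_\alpha$ be spanned by the eigenvectors of $\hat X$ with eigenvalue below $\tau$. Its codimension in $E_\alpha$ is less than $|I_\alpha|$. There is therefore a unit vector $\zeta\in\mathbb R^p$, supported on $I_\alpha$, with $w=\sum_i\zeta_iw_i\in E$. Let $\xi\in E$ solve
$$(\tau I-\hat X)\xi=-w,$$
and note that $\xi^T(\tau I-\hat X)\xi\ge0$.

Set $\Omega_0=\xi e^T-e\xi^T$ and $\Omega=\Omega_0+J\Omega_0J$. The matrix $\Omega$ is skew-symmetric and block diagonal, so $\exp(t\Omega)\in O(m)\times O(n)$. We define a curve by first replacing each $w_i$ by $w_i+t\zeta_ie$ and then rotating all variables by $\exp(t\Omega)$. Since $e\perp E_\alpha$ we get $\gamma_i(t)=\gamma_i+t^2\zeta_i^2$. The penalties thus change by $\alpha t^2+o(t^2)$.

For $h\in E_\alpha$ write $S(h)=T(he^T+eh^T)$. The vectors $e$, $Je$ and $h$ are mutually orthogonal, and $J$ anticommutes with $\hat X$ and $\hat G$. With $[\cdot,\cdot]$ denoting the commutator, this gives
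$$\langle S(h),S(h')\rangle=4h^Th',\qquad[\Omega,\hat X]=S((xI-\hat X)\xi),\qquad[\Omega,\hat G]=(\beta-\alpha)S(\xi).$$
By (7),
$$\hat X(t)=\exp(t\Omega)\big(\hat X+tS(w)+t^2T(ee^T)\big)\exp(-t\Omega)=\hat X+t\hat X_1+t^2\hat X_2+O(t^3),$$
where
$$\hat X_1=[\Omega,\hat X]+S(w)=-\delta S(\xi),\qquad \hat X_2=\big[\Omega,\tfrac12[\Omega,\hat X]+S(w)\big]+T(ee^T).$$
Thus $X_1$ has rank at most two and $\|X_1\|_F^2=2\delta^2\|\xi\|^2$. From $\langle\hat G,[\Omega,M]\rangle=-\langle[\Omega,\hat G],M\rangle$ and $\langle\hat G,T(ee^T)\rangle=2\beta$ we obtain
$$\langle G,X_2\rangle=\beta-(\beta-\alpha)\big(\xi^T(xI-\hat X)\xi+2\xi^Tw\big).$$
The coefficient of $t^2$ in $F$ is therefore at most
$$\begin{aligned}\alpha-\langle G,X_2\rangle+L\delta^2\|\xi\|^2&=(\beta-\alpha)\big(-1+\xi^T(\tau I-\hat X)\xi+2\xi^Tw\big)\\&=-(\beta-\alpha)\big(1+\xi^T(\tau I-\hat X)\xi\big)<0,\end{aligned}$$
which is a contradiction. ∎

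For the rest of this section we assume that
$$e^T\hat Ze\ge0\qquad\text{for all }e\in E_\beta,\ \beta>0.\tag{8}$$
Since $Jw_i\in E_{-a_i}$ is orthogonal to $E_\beta$, (7) shows that $\hat X$ is positive semidefinite on these spaces. It follows that there are orthonormal systems $(u_i)$ and $(v_i)$ with
$$X=\sum_{i=1}^nx_iu_iv_i^T,\qquad G=\sum_{i=1}^ng_iu_iv_i^T,\qquad x_i,g_i\ge0.\tag{9}$$
To see this, choose an orthonormal eigenbasis $e_i=(u_i;v_i)/\sqrt2$ of $\hat X$ in each $E_\beta$, $\beta>0$. The relations $e_i^TJe_j=0$ make both $(u_i)$ and $(v_i)$ orthonormal. The remaining pairs come from an SVD of the map $X:\ker G\to\ker G^T$. For each $\alpha\ge0$, the positive eigenvalues of $\hat X$ on $E_\alpha$ are then the positive $x_i$ with $g_i=\alpha$.

We number the terms of (9) so that $Lx_i+g_i$ is non-increasing, and in case of a tie we put the smaller $g_i$ first. Lemma 1 with $e=e_k$ then gives the following property.

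> **(P)** If $0\le\alpha<g_k$, then at least $|I_\alpha|$ indices $i<k$ have $g_i=\alpha$ and $x_i>0$.

With this numbering, (4) reduces to a comparison of $g$ with the weights.

**Lemma 2.** *Suppose that a function $R$ satisfies $R(Y)\ge g^T\sigma(Y)$ for all $Y$, and that $R(X)\le\langle G,X\rangle$. Then $x=\sigma(X)$, $R(X)=\langle G,X\rangle$, and (4) holds with $R$ in place of $R_a$.*

*Proof.* The ordered singular values of $LX+G$ are $Lx_i+g_i$. By von Neumann's inequality, $\langle LX+G,Y\rangle\le Lx^T\sigma(Y)+R(Y)$. This can be rewritten as
$$R(Y)-\langle G,Y\rangle+\frac L2\|Y-X\|_F^2\ \ge\ \frac L2\|\sigma(Y)-x\|^2.$$
Taking $Y=X$ gives the first two claims, and (4) then follows. ∎

## 3 Arbitrary Smooth Penalties

We now drop $W$, so that (8) is trivial, and number the columns so that $a_1\le\dots\le a_p$.

If $g_k>a_k$ for some $k\le\min(p,n)$, then (P), applied to all values $\alpha\le a_k$, produces at least $k$ indices smaller than $k$. This is impossible, so $g_k\le a_k$, and $R_a(Y)\ge g^T\sigma(Y)$ for all $Y$. By (3) and (6) we also have $R_a(X)\le a^T\gamma=\langle G,X\rangle$. Lemma 2 now gives (4), together with $x=\sigma(X)$ and $a^T\gamma=R_a(X)=g^T\sigma(X)$.

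The last equality forces $g_i=a_i$ whenever $\sigma_i>0$. Since $L\sigma_i+g_i$ is non-increasing,
$$\sigma_i-\sigma_{i+1}\ge\frac{a_{i+1}-a_i}{L}\qquad\text{whenever }\sigma_{i+1}>0.\tag{10}$$
Next we compress the identity $\sum_iT(w_iw_i^T)=\sum_i\sigma_iT(e_ie_i^T)$ to $E_\alpha$, where $e_i=(u_i;v_i)/\sqrt2$. The result is
$$\sum_{i\in I_\alpha}w_iw_i^T=\sum_{i\in I_\alpha}\sigma_ie_ie_i^T\quad(\alpha>0),\qquad\sum_{i\in I_0}B_iC_i^T=\sum_{i\in I_0}\sigma_iu_iv_i^T.\tag{11}$$
Two matrices $M,M'$ of equal size with $MM^T=M'M'^T$ differ by an orthogonal factor on the right. If $a_1>0$ we therefore get
$$B=U\sqrt\Sigma\,Q,\qquad C=V\sqrt\Sigma\,Q,\tag{12}$$
where $Q$ is orthogonal and block diagonal with blocks $I_\alpha$. If the $a_i$ are distinct, then $Q$ is diagonal and $\gamma=\sigma$.

Suppose instead that $a_1>0$ and that $\nabla^2f(\gamma)$ is negative definite on $a^\perp$, which is the strict second order form of quasi-concavity. Rotating two columns $i,j\in I_\alpha$ of both factors through an angle $t$ preserves $X$ and $a^T\gamma$. The coefficient of $t^2$ in $F$ is $\frac12\nabla^2f[\dot\gamma,\dot\gamma]$, where $\dot\gamma\perp a$ and $\dot\gamma_i=\pm2w_i^Tw_j$. Hence $w_i\perp w_j$. The Gram matrix $Q^T\Sigma Q$ of the $w_i$ is then diagonal, so its diagonal $\gamma$ is a permutation of $\sigma$.

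We have proved the following.

**Theorem 1.** *Let $f$ and $\ell$ be any $C^2$ functions, let $(B,C)$ be a second order point of (2), and let $X=BC^T$. Number the columns so that $a=\nabla f(\gamma)$ is non-decreasing. Then:*

1. *$a\ge0$ and $a^T\gamma=R_a(X)$, and both (4) and (10) hold.*
2. *If $a_1>0$, then the factors have the form (12) for an SVD $X=U\Sigma V^T$ and an orthogonal $Q$ that commutes with $\operatorname{diag}(a)$.*
3. *If $a_1>0$, and either the $a_i$ are distinct or $\nabla^2f(\gamma)$ is negative definite on $a^\perp$, then $\gamma=\Pi\sigma(X)$ for a permutation $\Pi$.*

For non-linear $f$ we do not claim that $\Pi$ is the best permutation. For linear $f$ the theorem shows that a critical point of (2) that violates (4) is always a strict saddle.

The constant in (4) cannot be reduced. Take $m=n=2$, $a=(0,1)$ and $\ell(X)=\frac L2\|X-cI\|_F^2$ with $c>1/L$. Both $\operatorname{diag}(c,c-1/L)$ and $\operatorname{diag}(c-1/L,c)$ minimize $\Phi$, and with these as $X$ and $Y$ there is equality in (4).

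For linear $f$ we can also compare local minimizers.

**Corollary 1.** *Let $f(\gamma)=a^T\gamma$ with $0\le a_1\le\dots\le a_p$, and suppose that $a_1>0$ or that $\ell$ is convex. Then $(B,C)$ is a local minimizer of (2) if and only if $X=BC^T$ is a local minimizer of (1) and $a^T\gamma(B,C)=R_a(X)$.*

*Proof.* Sufficiency follows from (3) and continuity. Conversely, let $(B,C)$ be a local minimizer. Theorem 1 gives $a^T\gamma=R_a(X)$. If $\operatorname{rank}X<|I_0|$, then $R_a(X)=0$, and $G=0$ by (P). In this case $\ell$ is convex, so $X$ is a global minimizer.

Now let $\operatorname{rank}X\ge|I_0|$, and suppose that $Y_k\to X$ with $\Phi(Y_k)<\Phi(X)$. Along a subsequence, SVD factors $(B^k,C^k)$ of $Y_k$ converge to SVD factors $(\bar B,\bar C)$ of $X$. By (10), equal positive singular values of $X$ carry equal weights. The right-hand sides in (11) are therefore the same for every SVD of $X$.

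It follows that $B=\bar BM$ and $C=\bar CM^{-T}$ for a block diagonal $M$. Its blocks are orthogonal for $\alpha>0$. For $\alpha=0$ an invertible block exists because (11) equates two factorizations of full rank $|I_0|$. The function $F$ is invariant under this transformation. Hence the points $(B^kM,C^kM^{-T})$ converge to $(B,C)$ and have smaller values, a contradiction. ∎

## 4 Linear Objectives - Unimodal Weights

We now turn to finite non-negative weights with
$$a_1\le\dots\le a_p\le a_{p+1}\ge a_{p+2}\ge\dots\ge a_n,\qquad0\le p<n.$$
Let $a^\downarrow$ be their non-increasing rearrangement and $c_k=a_1^\downarrow+\dots+a_k^\downarrow$. Let $r$ be the number of indices $i\le p$ with $a_i\le a_n$, and put $d=n-r$. Then $a_{r+1},\dots,a_n$ are the $d$ largest weights. We use $p$ ordinary columns for the rising part and add the following variable $W$.

For a symmetric matrix $M$ of order $m+n$, let $D_k(M)$ be the symmetric operator on $\Lambda^k\mathbb R^{m+n}$ given by
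$$D_k(M)(y_1\wedge\dots\wedge y_k)=\sum_{l=1}^ky_1\wedge\dots\wedge My_l\wedge\dots\wedge y_k.$$
Its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices. For $k\le n$ the largest eigenvalue of $D_k(\hat H)$ is thus $\|H\|_{(k)}$. Let $W=(W_1,\dots,W_d)$, where $W_k$ has $mn+1$ columns in $\Lambda^k\mathbb R^{m+n}$. Define $\rho$ and $Z$ by
$$\rho(W)=\sum_{k=1}^dc_k\|W_k\|_F^2,\qquad\langle H,Z(W)\rangle=\sum_{k=1}^d\operatorname{tr}\big(W_k^TD_k(\hat H)W_k\big)\quad\text{for all }H.\tag{13}$$

For $Q=\operatorname{diag}(U,V)$ orthogonal we have $(\Lambda^kQ)^TD_k(\hat H)(\Lambda^kQ)=D_k(Q^T\hat HQ)$. The action $W_k\mapsto(\Lambda^kQ)W_k$ therefore has the properties required in (5). The choice $Q=J$ shows that $D_k(\hat H)$ anticommutes with the diagonal sign matrix $\Lambda^kJ$. If the rows of $W$ are split into $W^+$ and $W^-$ according to these signs, then $BC^T+Z(W)$ is bilinear in $(B,W^+)$ and $(C,W^-)$.

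Finally, (13) gives
$$\langle H,Z(W)\rangle\le\rho(W)\quad\text{for all }W,\qquad\text{if }\|H\|_{(k)}\le c_k\text{ for }k=1,\dots,d.\tag{14}$$

### 4.1 Exactness

Let $X=BC^T+Z(W)$. Taking for $H$ in (14) the matrix with the singular vectors of $Z$ and the singular values $a^\downarrow$ gives $R_{a^\downarrow}(Z)\le\rho(W)$.

For $0\le\theta<a_{p+1}$ the set $\{i:a_i>\theta\}$ is an interval $\{s,\dots,j\}$ containing $p+1$. By Weyl's inequality and the triangle inequality,
$$\sum_{i=s}^j\sigma_i(X)\le\Big\|X-\sum_{i<s}B_iC_i^T\Big\|_{(j-s+1)}\le\sum_{i=s}^p\gamma_i+\|Z\|_{(j-s+1)}.$$
Integration over $\theta$ yields
$$R_a(X)\le\sum_{i=1}^pa_i\gamma_i+R_{a^\downarrow}(Z)\le\sum_{i=1}^pa_i\gamma_i+\rho(W).\tag{15}$$

To attain equality for a given $X=\sum_i\sigma_iu_iv_i^T$, we split off a matrix $Z$ whose singular values are ordered like the weights. Let $i^*\ge i$ be the last index with $a_{i^*}\ge a_i$, and set
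$$z_i=0\quad(i\le r),\qquad z_i=\sigma_{i^*}\quad(r<i\le p),\qquad z_i=\sigma_i\quad(i>p).$$
Then $0\le z_i\le\sigma_i$. Suppose that $i,j>r$ and $a_i>a_j$. If $j\le p$ then $j^*\ge i^*$, and if $j>p$ then $j>i^*$. In both cases $z_j\le\sigma_{i^*}\le z_i$. We can therefore list $r+1,\dots,n$ as $\pi(1),\dots,\pi(d)$ so that both $a_{\pi(k)}$ and $z_{\pi(k)}$ are non-increasing.

Put $z_{\pi(d+1)}=0$ and $e_i=(u_i;v_i)/\sqrt2$. Let the first column of $W_k$ be
$$\sqrt{z_{\pi(k)}-z_{\pi(k+1)}}\ \ e_{\pi(1)}\wedge\dots\wedge e_{\pi(k)},$$
and let the other columns be zero. Since $e_i^T\hat He_i=u_i^THv_i$, the sums in (13) telescope to $Z=\sum_iz_iu_iv_i^T$ and $\rho=\sum_ia_iz_i$. With $B_i=\sqrt{\sigma_i-z_i}\,u_i$ and $C_i=\sqrt{\sigma_i-z_i}\,v_i$ we get $X=BC^T+Z$ and equality in (15).

### 4.2 Second Order Points

Consider a second order point of (5) with $f(\gamma)=\sum_{i\le p}a_i\gamma_i$. Differentiating along the scaling of $W$ gives $\rho(W)=\langle G,Z\rangle$. Together with (6) and (15) this shows that
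$$R_a(X)\le\sum_{i=1}^pa_i\gamma_i+\rho(W)=\langle G,X\rangle.\tag{16}$$

Fix $k\le d$ and $\psi\in\Lambda^k\mathbb R^{m+n}$. The derivative of $Z$ along $W_k+t\psi\zeta^T$ is a linear function of $\zeta\in\mathbb R^{mn+1}$ with values in $\mathbb R^{m\times n}$, so it vanishes for some $\zeta\ne0$. For this $\zeta$ the coefficient of $t^2$ in $F$ is $\|\zeta\|^2\psi^T(c_kI-D_k(\hat G))\psi$. It is non-negative for every $\psi$, and hence
$$\|G\|_{(k)}\le c_k,\qquad k=1,\dots,d.\tag{17}$$

Next we verify (8). If $e=(u;v)/\sqrt2\in E_\beta$ is a unit vector and $\beta>0$, then $\|u\|=1$ and $G^Tu=\beta v$. Act on $W$ with the reflection $(I-2uu^T,I)$. By (14) and (17),
$$\langle G,Z\rangle-2\beta u^TZv=\langle G,(I-2uu^T)Z\rangle\le\rho(W)=\langle G,Z\rangle.$$
Thus $e^T\hat Ze=u^TZv\ge0$, and (9) and (P) are available.

We claim that
$$g_1+\dots+g_k\le a_1+\dots+a_k,\qquad k=1,\dots,n.\tag{18}$$
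Fix $k$, let $\beta=\max_{i\le k}g_i$, and let $s$ be the number of indices $i\le p$ with $a_i<\beta$. By (P), applied at an index where the maximum is attained, the list $g_1,\dots,g_k$ contains $a_1,\dots,a_s$ with multiplicity, and $s<k$. Call its remaining entries $h_{s+1},\dots,h_k$. We have to show that $\sum_{i=s+1}^kh_i\le\sum_{i=s+1}^ka_i$.

We have $a_{s+1}\ge\beta$. This holds by definition if $s<p$, and by (17) if $s=p$, because $a_{p+1}=c_1$. If also $a_k\ge\beta$, then unimodality gives $a_i\ge\beta\ge h_i$ for $s<i\le k$, and we are done.

Otherwise let $\theta=a_k<\beta$. The index $k$ then lies beyond the peak, so $a_i\ge\theta$ for $s<i\le k$ and $a_i\le\theta$ for $i>k$. The weights $a_1,\dots,a_r$ are at most $a_n\le\theta$. Hence $r\le s$, and these weights occur among $g_1,\dots,g_k$. The number $l$ of entries of this list that exceed $\theta$ is therefore at most $k-r\le d$. By (17),
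$$\sum_{i=1}^k(g_i-\theta)_+\le c_l-l\theta\le\sum_{i=1}^n(a_i-\theta)_+.$$
Subtracting $\sum_{i\le s}(a_i-\theta)_+$ from both sides gives
$$\sum_{i=s+1}^k(h_i-\theta)\le\sum_{i=s+1}^k(h_i-\theta)_+\le\sum_{i=s+1}^k(a_i-\theta),$$
which proves (18).

Summation by parts turns (18) into $g^T\sigma(Y)\le R_a(Y)$ for all $Y$. In view of (16), Lemma 2 applies, and we arrive at our main result.

**Theorem 2.** *Let $a\in\mathbb R^n_{\ge0}$ be unimodal, and let $\rho$ and $Z$ be given by (13). Then for every $X$*
$$R_a(X)=\min\Big\{\sum_{i=1}^pa_i\gamma_i(B,C)+\rho(W)\ :\ BC^T+Z(W)=X\Big\}.$$
*Moreover, let $\ell$ be any $C^2$ function and let $(B,C,W)$ be a second order point of*
$$\sum_{i=1}^pa_i\gamma_i(B,C)+\rho(W)+\ell\big(BC^T+Z(W)\big).$$
*Then $(B,C,W)$ attains the above minimum for $X=BC^T+Z(W)$, and $X$ satisfies (4).*

The formulation has $(m+n)p+(mn+1)\sum_{k=1}^d\binom{m+n}k$ variables, which is polynomial in $m$ and $n$ for fixed $d$. For the penalty $\sigma_j(X)$, for example, $d=n-j+1$.

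## 5 Non-unimodal Weights

In this section we show that the hypothesis of Theorem 2 cannot be dropped, whatever parameterization is used. We allow the weights to end with a run of entries $+\infty$, but assume $a_1<\infty$.

A *formulation* of $R_a$ of size $N$ is a pair of $C^2$ maps $\varphi:\mathbb R^N\to\mathbb R^{m\times n}$ and $\rho:\mathbb R^N\to\mathbb R$ such that $R_a(X)=\min\{\rho(y):\varphi(y)=X\}$ for all $X$, where $\min\emptyset=\infty$. We call it *faithful* if, for every data term $\ell(X)=\lambda\|X-X_1\|_F^2$ with $\lambda>0$, the map $\varphi$ sends second order points of $\rho+\ell\circ\varphi$ to stationary points of $R_a+\ell$. This is much less than Theorem 2 provides.

Fix a faithful formulation and an index $i$ with $0<a_i<\infty$. Let $b=(a_i,\dots,a_n)$, let $\nu=n-i+1$ be its length, and put $s_j=b_1+\dots+b_j$. We first reduce to quadratic maps.

**Lemma 3.** *There is a homogeneous quadratic map $q:\mathbb R^{N'}\to\mathbb R^{\nu\times\nu}$, $N'\le N$, with $R_b(q(w))\le\|w\|^2$ and the following property. The symmetric matrix $M(H)$ of the form $\|w\|^2-\langle H,q(w)\rangle$ is positive semidefinite if and only if $\|H\|_{(j)}\le s_j$ for all $j$.*

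*Proof.* Let $X_0$ be diagonal with entries $i-1,i-2,\dots,1,0,\dots,0$. Choose $y_0$ with $\varphi(y_0)=X_0$ and $\rho(y_0)=R_a(X_0)$. Near $X_0$ the function $h(X)=\sum_{j<i}a_j\sigma_j(X)$ is smooth. The orthogonal complements of the first $i-1$ left and right singular vectors have smooth orthonormal bases $U(X)$ and $V(X)$, equal to the standard ones at $X_0$. With $P(X)=U(X)^TXV(X)$ we have $R_a=h+R_b\circ P$ near $X_0$.

The maps $\tilde\rho=\rho-h\circ\varphi$ and $\tilde\varphi=P\circ\varphi$ vanish at $y_0$ and satisfy $\tilde\rho\ge R_b(\tilde\varphi)\ge b_1\sigma_1(\tilde\varphi)$. Their first derivatives at $y_0$ therefore vanish too. Let $q_0$ and $q$ be their second order Taylor terms. Since $R_b$ is homogeneous and lower semi-continuous, $q_0\ge R_b(q)$. If $\|H\|_{(j)}\le s_j$ for all $j$, then von Neumann's inequality and summation by parts give $\langle H,q\rangle\le R_b(q)\le q_0$.

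Conversely, suppose that $q_0\ge\langle H,q\rangle$, and put $\ell_0=-h-\langle H,P\rangle$. Then $y_0$ is a second order point of $\rho+\ell_0\circ\varphi$. It remains so if $\ell_0$ is replaced by a function $\lambda\|X-X_1\|_F^2$ with the same gradient and a larger Hessian at $X_0$. By faithfulness, $X_0$ is stationary for this data term. Along $X_0+t\operatorname{diag}(0,Y)$, $t\downarrow0$, stationarity reads $\langle H,Y\rangle\le R_b(Y)$. Taking $Y=\sum_{l\le j}u_lv_l^T$, with the leading singular vectors of $H$, gives $\|H\|_{(j)}\le s_j$.

We now keep only the first $\nu$ rows of $q$. This does not increase its singular values, and it corresponds to padding $H$ with zero rows. Since $q_0\pm\varepsilon q_{jl}\ge0$ for small $\varepsilon$, the kernel of $q_0$ lies in the kernel of every entry $q_{jl}$. Factoring it out and changing coordinates gives $q_0(w)=\|w\|^2$. ∎

Let $\mu=\min_js_j/j>0$, and let $k$ be the first index at which this minimum is attained. The next lemma is a form of the known argument that bounds the size of a linear matrix inequality by counting facets, as used for example in [15].

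**Lemma 4.** *Let $\eta_1,\dots,\eta_\nu$ be an orthonormal basis of $\mathbb R^\nu$, and let $A_j$ be the symmetric matrix of the form $\eta_j^Tq(w)\eta_j$. For each $\epsilon\in\{0,\pm1\}^\nu$ with exactly $k$ non-zero entries there is a vector $w_\epsilon\ne0$ with $A_jw_\epsilon=\epsilon_jw_\epsilon/s_k$ for all $j$. These vectors are mutually orthogonal.*

*Proof.* The matrix $H=\mu\sum_j\epsilon_j\eta_j\eta_j^T$ has $\|H\|_{(k)}=s_k$ and $\|H\|_{(j)}<s_j$ for $j\ne k$. For small $t\in\mathbb R^\nu$, Lemma 3 thus shows that $M(H)-\sum_jt_jA_j\succeq0$ exactly when $\epsilon^Tt\le0$. Hence $M(H)$ is positive semidefinite and has a null vector $w_\epsilon\ne0$.

If $t\perp\epsilon$, then both $t$ and $-t$ give semidefinite matrices, which forces $\sum_jt_jA_jw_\epsilon=0$. Thus $A_jw_\epsilon=\epsilon_jw'$ for a single vector $w'$, and $M(H)w_\epsilon=0$ gives $w_\epsilon=s_kw'$. Different $\epsilon$ give different eigenvalues of some $A_j$, which proves orthogonality. ∎

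In particular $N\ge2^k\binom\nu k$. If $b$ is non-increasing and not constant, then $k=\nu$ and $N\ge2^\nu$.

Now suppose that
$$a_i>a_{i+1}\qquad\text{and}\qquad a_i+a_{i+1}<2\min(a_{n-1},a_n).\tag{19}$$
Then $\nu\ge4$, and $\mu\le s_2/2<\min(b_1,b_{\nu-1},b_\nu)$. Since $s_{\nu-2}\ge(\nu-2)\mu$, it follows that $s_j>j\mu$ for $j=1$, $\nu-1$ and $\nu$. In particular $2\le k\le\nu-2$.

Let $K=\ker M(\mu I)$. For $w\in K$ write $\sigma_j=\sigma_j(q(w))$. Then
$$\mu\operatorname{tr}q(w)=\|w\|^2\ge R_b(q(w))=\sum_{j=1}^\nu s_j(\sigma_j-\sigma_{j+1})\ge\mu\sum_{j=1}^\nu\sigma_j\ge\mu\operatorname{tr}q(w).$$
Equality holds throughout. In the last step this makes $q(w)$ symmetric and positive semidefinite. In the preceding step it gives $\sigma_{\nu-1}=\sigma_\nu=0$.

Choose $w_0\in K$ for which $\kappa=\operatorname{rank}q(w_0)\le\nu-2$ is maximal. Take an orthonormal basis in which $q(w_0)\eta_1=0$ and $\eta_2,\dots,\eta_{\kappa+1}$ span the range of $q(w_0)$. The vectors $w_\epsilon$ with $\epsilon\in\{0,1\}^\nu$ and $\epsilon_1=1$ lie in $K$, because $M(\mu I)=I-\mu\sum_jA_j$. They span a space of dimension $\binom{\nu-1}{k-1}\ge\nu-1>\kappa$, on which $\eta_1^Tq(w)\eta_1=\|w\|^2/s_k$.

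Write $q(w_0+tw)=q(w_0)+tq'(w)+t^2q(w)$, where $q'$ is linear. By the dimension count, this space contains some $w\ne0$ with $\eta_1^Tq'(w)\eta_j=0$ for $j=2,\dots,\kappa+1$. The same equation holds for $j=1$, since $\eta_1^Tq(w_0+tw)\eta_1$ is non-negative and vanishes at $t=0$.

Consider the leading block of order $\kappa+1$ of $q(w_0+tw)$ in our basis, and divide its first row by $t^2$. As $t\to0$ it converges to a block triangular matrix. The diagonal blocks of the limit are $\|w\|^2/s_k$ and the restriction of $q(w_0)$ to its range, so the limit is invertible. Hence $q(w_0+tw)$ has rank above $\kappa$ for small $t\ne0$, which contradicts the choice of $w_0$.

This proves the following theorem.

**Theorem 3.** *If (19) holds for some $i$, then $R_a$ has no faithful formulation of any size. If $\infty>a_i\ge\dots\ge a_n$ and $a_i>a_n$, then every faithful formulation has size at least $2^{n-i+1}$.*

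A single exchange of neighbouring weights, as in $a=(1,3,2,4,5)$, can thus rule out every faithful formulation. The second statement, applied to $\sigma_j(X)$ with $j<n$, shows that the exponential growth in $d$ in Theorem 2 cannot be avoided in general.

When the last two weights are the largest, a weight vector that is not unimodal has $a_i>a_{i+1}$ for some $i\le n-2$, and this $i$ satisfies (19). Unimodal weights are covered by Theorem 2 if they are finite, and by (3) and Theorem 1 otherwise. For this class the answer is therefore complete.

**Corollary 2.** *Suppose that $a_j\le\min(a_{n-1},a_n)$ for all $j\le n-2$. Then $R_a$ has a faithful formulation if and only if $a$ is unimodal.*

## 6 Conclusions

We have shown that the equivalence between weighted nuclear norms and their bilinear formulations extends from global minimizers to all second order points, and from non-decreasing to unimodal weights. The second order statements rest on one exchange lemma, which needs no concavity of the penalty and only smoothness of the data term. They do not remove local minima that are already present in the non-convex problem (1).

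The formulation of Theorem 2 is of practical size only when $d$ is small, and we have not tested it numerically. Its optimal size remains open. So does the existence of faithful formulations for weights that are not unimodal and do not satisfy (19).

## References

1. Bao, X., Lucas, J., Sachdeva, S., Grosse, R.: Regularized linear autoencoders recover the principal components, eventually. NeurIPS (2020). arXiv:2007.06731
2. Bhatia, R.: Matrix Analysis. Springer (1997)
3. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer-Monteiro factorizations of smooth semidefinite programs. Comm. Pure Appl. Math. 73 (2020)
4. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95 (2003)
5. Burer, S., Monteiro, R.D.C.: Local minima and convergence in low-rank semidefinite programming. Math. Program. 103 (2005)
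6. Ha, W., Liu, H., Barber, R.F.: An equivalence between stationary points for rank constraints versus low-rank factorizations. arXiv:1812.00404
7. Iglesias, J.P., Olsson, C., Valtonen Örnhag, M.: Accurate optimization of weighted nuclear norm for non-rigid structure from motion. ECCV (2020). arXiv:2003.10281
8. Kobert, T., Scheiderer, C.: Spectrahedral representation of polar orbitopes. arXiv:2010.02045
9. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512
10. Li, D., Liu, Z., Jin, R., Zhou, H., Liu, Z., Gao, J., Ren, B.: On the regularization landscape for the linear recommendation models. arXiv:2609.11876
11. McRae, A.D., Zhang, R.Y.: Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381
12. Ouyang, W., Pong, T.K., Yue, M.-C.: Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349
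13. Recht, B., Fazel, M., Parrilo, P.A.: Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Review 52 (2010)
14. Sanyal, R., Sottile, F., Sturmfels, B.: Orbitopes. Mathematika 57 (2011)
15. Saunderson, J., Parrilo, P.A., Willsky, A.S.: Semidefinite descriptions of the convex hull of rotation matrices. SIAM J. Optim. 25 (2015)
16. Valtonen Örnhag, M., Iglesias, J.P., Olsson, C.: Bilinear parameterization for non-separable singular value penalties. CVPR, pp. 3897–3906 (2021)
17. Valtonen Örnhag, M., Olsson, C., Heyden, A.: Bilinear parameterization for differentiable rank-regularization. CVPR Workshops (2020). arXiv:1811.11088
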